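\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\pf}{\noindent--\textit{Proof}--\\}
\newcommand{\qe}{\hfill\textit{Q.E.D.}\medskip}

\title{Discretization of a Continuous Distribution by Scattered Intervals: a Distribution-Free Law and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ from an unknown atomless distribution on $\R^d$ is used to divide the space into $p+1$ cells that should have prescribed probabilities. Cutting at order statistics (the ``moving interval method'') gives Dirichlet cell probabilities, with errors of order $n^{-1/2}$. We determine how much better any method can do in the worst case. Among rules that are non-randomized, or use a discrete random seed, or choose cells from a class of bounded Vapnik--Chervonenkis dimension, the moving interval method is exactly minimax, and every distribution-free law is a mixture of Dirichlet laws. Without these restrictions the error falls to order $n^{-1}$. For any $a\in(0,1)$ we construct a randomized set, on the line a finite union of intervals, whose probability has the density $n\min\{x/a,(1-x)/(1-a)\}^{n-1}$ under every atomless distribution. We also find the minimax $\chi^2$-risk over all rules, for every $n$, $p$ and prescribed probabilities. For equal probabilities it is $p/\{(n+1)(n+2)\}$, against at least $p/\{2(n+2)\}$ for moving intervals. The gain requires scattered cells, and for equal probabilities we quantify this trade-off.
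\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62G15, 62C20; Secondary 62G30, 05D10

\section{Introduction}

Let $P$ be an unknown probability distribution on $\R^d$, the ``mother distribution''. We assume that it is continuous, by which we mean that it has no atoms. A discretization divides the space into cells $C_0,\ldots,C_p$ and replaces $P$ by a multinomial distribution on them.

For $d=1$, Sheena \cite{Sheena} compares two ways of doing this with an i.i.d.\ sample $X=(X_1,\ldots,X_n)$. The fixed interval method chooses the cells in advance and estimates their probabilities. The moving interval method chooses positive probabilities $m=(m_0,\ldots,m_p)$ in advance. It then cuts the line at order statistics, so that the true probabilities
\[
\hat m\triangleq(\hat m_0,\ldots,\hat m_p),\qquad \hat m_i\triangleq P(C_i),
\]
come close to $m$. The discrepancy is measured by the $f$-divergence
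\[
D_f[m:\hat m]\triangleq\sum_{i=0}^p m_i\,f\Bigl(\frac{\hat m_i}{m_i}\Bigr).
\]
Here $f$ is convex on $(0,\infty)$ and twice continuously differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=1$. We put $f(0)\triangleq f(0+)$. The choice $f(x)=(x-1)^2/2$ gives the $\chi^2$-divergence $\|\hat m-m\|^2/2$, where
\[
\langle u,v\rangle\triangleq\sum_{i=0}^p\frac{u_iv_i}{m_i},\qquad \|u\|^2\triangleq\langle u,u\rangle .
\]
In \cite{Sheena} the risks of both methods have the main term $p/(2n)$. The moving method is preferred because its risk does not depend on $P$ and, for equal $m_i$'s and symmetrized $\alpha$-divergence, its $n^{-2}$-order term is no larger. A version for $\R^d$ has the same main term \cite{Sheena2}.

This comparison leaves two questions. Is the moving interval method the best way to obtain cells with prescribed probabilities? Is its Dirichlet law the only law of $\hat m$ that can be free of $P$?

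To answer them we allow every possible competitor. A \textit{rule} is a measurable function $c(x,\omega,y)\in\{0,\ldots,p\}$ of a sample $x$, a random seed $\omega$ independent of the sample, and a point $y\in\R^d$. We call its value the label of $y$. The cells and the risk are
\[
C_i\triangleq\{y:c(X,\omega,y)=i\},\qquad ED(c,P)\triangleq E\bigl[D_f[m:\hat m]\bigr].
\]
Once the seed is drawn, the cells are ordinary Borel sets. The rule is \textit{distribution-free} if the law of $\hat m$ is the same for all continuous $P$.

Both answers are yes for a large class of rules, which includes all non-randomized ones (Theorem \ref{th:tame}). Both are no in general. Theorem \ref{th:law} gives distribution-free sets whose probabilities are accurate to order $1/n$. Theorem \ref{th:minimax} gives the exact minimax $\chi^2$-risk over all rules, which is of order $n^{-2}$. The idea is simple. If the space is cut into very small pieces and these are labelled at random, then $\hat m$ is close to $m$. The difficulty is that no size is small enough for all $P$. We use the sample only to decide when to stop cutting.

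The classical distribution-free constructions are the tolerance limits of Wilks \cite{Wilks} and the statistically equivalent blocks of Tukey \cite{Tukey}, which have Beta and Dirichlet laws. Robbins \cite{Robbins} showed, under regularity conditions, that distribution-free tolerance limits must be order statistics. Yu and Chow \cite{YuChow} proved the minimaxity of invariant estimators of a distribution function by finding mother distributions under which a given estimator is almost invariant. Our lower bounds follow that plan, using Ramsey's theorem as in \cite{MSM,ALMM}. The one for Theorem \ref{th:minimax} also uses the trees of Kingman's coalescent \cite{Kingman}.

Replacing a randomized decision by a set goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}, who treat finitely many known atomless distributions. Random labelling of small pieces is used for this purpose by Cotter, Narasimhan and Gupta \cite{CNG}. The closest earlier construction is that of Noarov and Roth \cite{NR}. They cut at the sample points, draw one seed for each piece, and bound the expected sum of the squared probabilities of the pieces by $2/(n+2)$. For continuous $P$ our pieces give exactly $2/\{(n+1)(n+2)\}$, and no rule can do better.

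Section \ref{sec:main} states the results and compares the methods. The longer proofs are in the Appendix.

\section{Main Result}\label{sec:main}

Throughout, $n,p\ge1$, and $e_0,\ldots,e_p$ are the unit vectors. Suprema over $P$ run over all continuous distributions. All our lower bounds already hold over the class $\mathcal P_0$ of distributions on $[0,1)^d$ whose density is constant on the dyadic cubes of some size.

We fix finite Borel partitions $\Pi_1=\{\R^d\},\Pi_2,\ldots$, whose members we call \textit{pieces}, with the following properties:
\begin{itemize}
\item $\Pi_{t+1}$ is obtained from $\Pi_t$ by cutting one piece into a left and a right part;
\item any two distinct points eventually lie in different pieces.
\end{itemize}
On the line, identify $\R$ with $(0,1)$ by an increasing map and halve the dyadic intervals one at a time, level by level. In $\R^d$, halve boxes in the same way along the coordinates in turn.

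Write $y\prec y'$ if $y$ goes to the left part when $y$ and $y'$ are first separated. This is a total order in which every piece is an interval. In the example on the line it is the usual order.

\subsection{Moving Intervals}

The sample cuts the ordered space into $n+1$ gaps. For continuous $P$ their probabilities have the uniform law on the simplex. We write $(D_0,\ldots,D_n)$ for a vector with this law. Let $\mathcal K$ be the set of nonnegative integer vectors $k=(k_0,\ldots,k_p)$ with sum $n+1$. The moving interval method with index $k$ forms $C_i$ from $k_i$ consecutive gaps. Then $\hat m$ has the Dirichlet law $\Dir(k)$, in which a zero parameter gives a zero coordinate.

Call a rule \textit{tame} if for each $\varepsilon>0$ there is an integer $J$ with the following property. For every sample $x$, any $J$ points include two, $y$ and $y'$, such that
\[
\Pr\{c(x,\omega,y)\ne c(x,\omega,y')\}\le\varepsilon .
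\]
The following rules are tame.
\begin{enumerate}
\item Every non-randomized rule, whatever the shape of its cells. Take $J=p+2$.
\item Every rule whose seed has a discrete distribution. If $s$ seed values carry probability $1-\varepsilon$ or more, take $J=(p+1)^s+1$.
\item Every randomized rule for which, given $x$, the cells lie in a class of VC dimension at most $v$, where $v$ does not depend on $x$. Indeed, for each $i$ the events $\{\omega:c(x,\omega,y)=i\}$, $y\in\R^d$, form a class of dimension less than $2^{v+1}$ \cite{Assouad}. Under any probability measure, such a class is covered by a number of $\varepsilon$-balls, for the distance $\Pr(A\triangle B)$, that depends only on $v$ and $\varepsilon$ \cite{Dudley}. The pigeonhole principle gives $J$.
\end{enumerate}
The third case covers unions of at most $K$ intervals or boxes and polyhedra with at most $K$ faces, however fast $K$ grows with $n$.

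\begin{theo}\label{th:tame}
For every tame rule there are probability weights $(\pi_k)_{k\in\mathcal K}$ and mother distributions $P_1,P_2,\ldots\in\mathcal P_0$ under which the law of $\hat m$ converges weakly to $\sum_k\pi_k\Dir(k)$.
\end{theo}
\noindent The proof is in the Appendix.

\begin{coro}\label{co:tame}
\begin{enumerate}
\item[(i)] If a tame rule is distribution-free, the law of $\hat m$ is a mixture of the laws $\Dir(k)$, $k\in\mathcal K$.
\item[(ii)] For every lower semicontinuous loss $L$ with values in $[0,\infty]$,
\[
\inf_{c\ \mathrm{tame}}\ \sup_P E[L(\hat m)]=\min_{k\in\mathcal K}\int L\,d\,\Dir(k).
\]
Thus a moving interval method is minimax among tame rules.
\item[(iii)] Let $m_i=1/(p+1)$ for all $i$ and let $p+1$ divide $n+1$. For $L=D_f[m:\cdot\,]$ the minimum is attained at equal $k_i$'s, whatever $f$ is.
\end{enumerate}
\end{coro}
\pf
Part (i) is immediate, and (ii) follows from the portmanteau theorem. For (iii), the risk is $\sum_i\beta(k_i)$, where $\beta(j)\triangleq E[g(D_0+\cdots+D_{j-1})]$ and $g(x)\triangleq f((p+1)x)/(p+1)$. By convexity,
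\[
g(S)+g(S+A+B)\ge g(S+A)+g(S+B)\qquad(S,A,B\ge0).
\]
Let $j'\ge j+2$, and take for $S,A,B$ disjoint sums of $j$, $1$ and $j'-j-1$ of the $D$'s. This gives $\beta(j)+\beta(j')\ge\beta(j+1)+\beta(j'-1)$. So making the $k_i$'s more equal never increases the risk.
\qe

With $q=k/(n+1)$, the second moments of $\Dir(k)$ give
\begin{equation}\label{eq:dir}
E\|\hat m-m\|^2=\frac{n+1}{n+2}\|q-m\|^2+\frac1{n+2}\sum_{i=0}^pq_i\|e_i-m\|^2 ,
\end{equation}
and $\|e_i-m\|^2=m_i^{-1}-1$. For equal $m_i$'s, therefore, every tame rule has maximal $\chi^2$-risk at least $p/\{2(n+2)\}$.

\subsection{Scattered Intervals}

We begin with two cells, a set $A$ and its complement. Let $n\ge2$ and choose numbers $w_1,\ldots,w_{n-1}\in[0,1]$.

Let $T$ be the first time at which the sample points lie in different pieces of $\Pi_T$. The last cut separates exactly one pair of sample points. We call the other $n-2$ points \textit{singles}. The set $A$ is assembled from the pieces of $\Pi_T$ as follows.
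\begin{itemize}
\item From a piece containing a sample point $X_j$, take the part $\{y\prec X_j\}$.
\item Take each empty piece $B$ independently with probability $w_{1+s(B)}$, where $s(B)$ is the number of singles that precede $B$.
\end{itemize}
Thus $A$ is a finite union of intervals.

\begin{theo}\label{th:law}
For every continuous $P$,
\begin{equation}\label{eq:law}
P(A)\stackrel{d}{=}w_1D_1+\cdots+w_{n-1}D_{n-1}+D_n .
\end{equation}
\end{theo}
\pf
Let $h_r$ denote the sum of all monomials of degree $r$ in its arguments. Since $E[\prod_jD_j^{r_j}]=n!\prod_jr_j!/(n+r)!$ when $\sum_j r_j=r$, the $r$th moment of the right-hand side of \eqref{eq:law} is
\[
\binom{n+r}{r}^{-1}h_r(w_1,\ldots,w_{n-1},1).
\]
The $r$th moment of $P(A)$ is the probability that $r$ further observations all fall in $A$. Condition on the set $Z$ of all $n+r$ observations, which are distinct. The sample is then a uniformly chosen $n$-element subset $S$ of $Z$. Both sides of \eqref{eq:law} are bounded, so it suffices to prove that for every $Z$
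\begin{equation}\label{eq:count}
\sum_{S}\Pr\{Z\setminus S\subset A(S)\}=h_r(w_1,\ldots,w_{n-1},1),
\end{equation}
where the probability refers to the seed.

The number of pieces of $\Pi_t$ that meet $Z$ rises from $1$ to $n+r$ in steps of one. Let $t_b$ be the time at which it reaches $b$. The stopping time $T(S)$ is one of $t_n,\ldots,t_{n+r}$. It equals $t_b$ exactly when $S$ has one point in each of the two parts created at time $t_b$, and one point in each of $n-2$ among the other $b-2$ pieces that meet $Z$. These last points are the singles.

Fix $b$ and the $n-2$ pieces. For $Z\setminus S\subset A$ to hold, each point of $S$ must be the largest point of $Z$ in its piece. This determines $S$. In addition, the remaining $b-n$ pieces that meet $Z$ must all be taken. This has probability $w_1^{r_1}\cdots w_{n-1}^{r_{n-1}}$, where $r_j$ counts those preceded by exactly $j-1$ singles.

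As the choice of the $n-2$ pieces varies, $(r_1,\ldots,r_{n-1})$ runs once through the nonnegative integer vectors with sum $b-n$. The left-hand side of \eqref{eq:count} is therefore
\[
\sum_{b=n}^{n+r}h_{b-n}(w_1,\ldots,w_{n-1})=h_r(w_1,\ldots,w_{n-1},1).
\]
\qe

\begin{coro}\label{co:law}
Let $w_1=\cdots=w_{n-1}=a\in(0,1)$. For every continuous $P$, the probability $P(A)$ has the density
\[
n\min\Bigl\{\frac xa,\frac{1-x}{1-a}\Bigr\}^{n-1},\qquad 0<x<1 .
\]
In particular, $\Pr\{|P(A)-a|>\delta\}\le e^{-n\delta}$ for all $\delta>0$.
\end{coro}
\pf
The right-hand side of \eqref{eq:law} is a linear function on a simplex, with values $0,a,\ldots,a,1$ at the vertices. For $x\le a$, the set where it is at most $x$ is a corner of the simplex, whose edges are shortened by the factors $x/a,\ldots,x/a,x$. Hence
\[
\Pr\{P(A)\le x\}=a(x/a)^n\qquad(0\le x\le a).
\]
In the same way $\Pr\{P(A)\ge x\}=(1-a)\{(1-x)/(1-a)\}^n$ for $a\le x\le1$. Both assertions follow.
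\qe

We make three observations.
\begin{enumerate}
\item The laws \eqref{eq:law} are the B-splines with knots $0,w_1,\ldots,w_{n-1},1$ \cite{CS}. Wilks's Beta laws are the cases in which every $w_j$ is $0$ or $1$. We do not know whether mixtures of these laws and the point masses at $0$ and $1$ exhaust the distribution-free laws.
\item The number of intervals in $A$ is finite, but it is not bounded as a function of the sample. By Corollary \ref{co:tame}(i), neither this feature nor the randomization can be removed from Corollary \ref{co:law}.
\item Interpolation between adjacent order statistics is set aside in \cite{Sheena} because it makes the risk depend on $P$. Theorem \ref{th:law} gives a distribution-free substitute. Take $w_j=1$ for $j<k$, $w_k=\theta$, and $w_j=0$ for $j>k$. Then $P(A)$ has the law of $(1-\theta)U_{(k)}+\theta U_{(k+1)}$, where the $U_{(j)}$ are uniform order statistics.

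This set is nearly a half-line. Taking means in \eqref{eq:law} shows that the empty pieces with a given value of $s(B)$ have expected probability $1/(n+1)$, so the occupied pieces have $2/(n+1)$. Thus $A$ differs from a half-line by a set of expected probability at most $3/(n+1)$.
\end{enumerate}

\subsection{The Minimax Risk}

For any number of cells we let the stopping time depend on the point to be labelled. If $y$ is not a sample point, let $T(y)$ be the first time at which $X_1,\ldots,X_n,y$ lie in different pieces. The \textit{block} of $y$ is its piece at that time. Any other point of this block has the same stopping time and the same block. So the blocks form a countable partition of $\R^d$ minus the sample. Put
\[
\kappa\triangleq\binom{n+2}{2}^{-1}=\frac2{(n+1)(n+2)} .
\]

Let $\varphi(y)=(\varphi_0(y),\ldots,\varphi_p(y))$ be a measurable probability vector, which may also depend on the sample. Draw an independent uniform variable $U_B$ for each block $B$. Give $y\in B$ the least label $i$ with $\varphi_0(y)+\cdots+\varphi_i(y)>U_B$. We call this the \textit{block rule} with weights $\varphi$. Given the sample, the label of $y$ has law $\varphi(y)$, and labels in different blocks are independent.

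\begin{prop}\label{pr:block}
For every continuous $P$,
\begin{equation}\label{eq:kappa}
E\Bigl[\sum_BP(B)^2\Bigr]=\kappa .
\end{equation}
Hence, for any weights $\varphi$ and any measurable $g$ with $|g|\le1$,
\begin{equation}\label{eq:pur}
E\Bigl[\Bigl(\int_{C_i}g\,dP-\int\varphi_i\,g\,dP\Bigr)^2\Bigr]\le\frac1{2(n+1)(n+2)} .
\end{equation}
\end{prop}
\pf
The left-hand side of \eqref{eq:kappa} is the probability that two further observations $Y,Y'$ share a block. They do so exactly when at some time $\{Y,Y'\}$ is the only pair among the $n+2$ observations that is not yet separated. Only one piece is cut at a time, so exactly one pair has this property. By exchangeability it is $\{Y,Y'\}$ with probability $\kappa$.

Given the sample, the covariance of $1_{C_i}(y)$ and $1_{C_i}(y')$ vanishes if the blocks differ, and is at most $1/4$ in absolute value otherwise. Integration gives the bound $\kappa/4$ in \eqref{eq:pur}.
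\qe

Thus any randomized assignment can be replaced by a partition, without knowledge of $P$, at a cost of order $1/n$. The next theorem, with $p=1$ and $m=(1/2,1/2)$, shows that the constant in \eqref{eq:pur} is the best possible.

\begin{theo}\label{th:minimax}
For the $\chi^2$-divergence and all $n$, $p$ and $m$,
\begin{equation}\label{eq:minimax}
\inf_c\sup_PED(c,P)=\frac12\min_q\rho(q),
\end{equation}
where $c$ runs over all rules, $q$ runs over all probability vectors, and
\[
\rho(q)\triangleq(1-\kappa)\|q-m\|^2+\kappa\sum_{i=0}^pq_i\|e_i-m\|^2 .
\]
The block rule whose constant weights minimize $\rho$ has this risk for every continuous $P$. If $m_i\ge1/\{n(n+3)+p+1\}$ for all $i$, the value is
\begin{equation}\label{eq:value}
\frac p{(n+1)(n+2)}-\frac{M-(p+1)^2}{2n(n+1)(n+2)(n+3)},\qquad M\triangleq\sum_{i=0}^pm_i^{-1}.
\end{equation}
For equal $m_i$'s it is $p/\{(n+1)(n+2)\}$.
\end{theo}
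\pf
For the block rule with constant weights $q$, \eqref{eq:kappa} shows that $\hat m_i$ has mean $q_i$ and variance $\kappa q_i(1-q_i)$. Since
\[
\sum_iq_i(1-q_i)/m_i=\sum_iq_i\|e_i-m\|^2-\|q-m\|^2,
\]
we get $E\|\hat m-m\|^2=\rho(q)$. The matching lower bound is proved in the Appendix.

On the hyperplane $\sum_iq_i=1$, the convex function $\rho$ is least at
\[
q_i=m_i+\frac{(p+1)m_i-1}{n(n+3)} .
\]
These numbers are nonnegative under the stated condition, and substitution gives \eqref{eq:value}.
\qe

Comparing $\rho$ with \eqref{eq:dir}, we see that the only change in form is from $1/(n+2)$ to $1/\binom{n+2}{2}$. For $p=1$ and $m=(1/2,1/2)$, the set of Corollary \ref{co:law} with $a=1/2$ also attains \eqref{eq:value}. It is therefore both minimax and distribution-free.

For other divergences the main terms are the same.

\begin{coro}\label{co:f}
Fix $p$ and $m$, and suppose that $f(0)<\infty$. As $n\to\infty$,
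\[
\inf_{c\ \mathrm{tame}}\sup_PED(c,P)=\frac p{2n}+o(n^{-1}),\qquad
\inf_c\sup_PED(c,P)=\frac p{n^2}+o(n^{-2}).
\]
\end{coro}
\noindent The proof is in the Appendix. The condition holds for all $\alpha$-divergences with $\alpha>-1$ in the notation of \cite{Sheena}.

\subsection{Comparison of the Methods}

The minimax rule does not produce a histogram, since the law of a point's label does not depend on where the point lies. The next theorem measures what must be given up. It allows a fraction $1-\theta$ of the labels of the moving interval method to be reassigned at random.

\begin{theo}\label{th:trade}
Let $m_i=1/(p+1)$ for all $i$, let $p+1$ divide $n+1$, and let $0\le\theta\le1$. Consider the rules with the following property: for every continuous $P$, a further observation receives the same label as under the moving interval method with equal $k_i$'s with probability at least $\theta+(1-\theta)/(p+1)$. The minimax $\chi^2$-risk $R_\theta$ among these rules satisfies
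\[
\frac{\theta^2p}{2(n+2)}\le R_\theta\le\frac{\theta^2p}{2(n+2)}+\frac{(1-\theta^2)p}{(n+1)(n+2)} .
\]
\end{theo}
\pf
Let $i(y)$ be the moving interval label. Use the block rule with $\varphi(y)=\theta e_{i(y)}+(1-\theta)m$, which has the required agreement. By \eqref{eq:dir},
\[
E\Bigl\|\int\varphi\,dP-m\Bigr\|^2=\frac{\theta^2p}{n+2}.
\]
Given the sample, the unit vector of the label of $y$ has mean $\varphi(y)$ and mean squared distance $(1-\theta^2)p$ from it. By the Cauchy--Schwarz inequality and \eqref{eq:kappa}, the random labelling adds at most $\kappa(1-\theta^2)p$ to $E\|\hat m-m\|^2$. This proves the upper bound. The lower bound is proved in the Appendix.
\qe

We close with two numerical comparisons. For deciles ($p=9$), the exact minimax $\chi^2$-risks are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$n$ & $9$ & $49$ & $99$ & $999$\\ \hline
tame rules & $0.409$ & $0.0882$ & $0.0446$ & $0.00450$\\
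all rules & $0.0818$ & $0.00353$ & $0.000891$ & $0.00000899$
\end{tabular}
\end{center}
The ratio is $(n+1)/2$. To guarantee the risk that the block rule has with $99$ observations, a tame rule needs at least $5048$.

Next suppose that a set must have probability between $0.49$ and $0.51$ with confidence $0.95$. The set of Corollary \ref{co:law} fails with probability $0.98^n$, so $149$ observations suffice. By Corollary \ref{co:tame}(ii) and the normal approximation to the Beta law, a tame rule needs about $9600$.

These are worst-case comparisons. The densities used in the lower bounds have no common bound, and the theorems do not describe what is possible under a known smoothness condition.

\section{Appendix}

We use Ramsey's theorem \cite{Ramsey}: if the $s$-element subsets of an infinite set are coloured with finitely many colours, then there is an infinite subset all of whose $s$-element subsets have the same colour. By rounding, finitely many bounded functions of increasing tuples can therefore be made constant to within $\varepsilon$ on an infinite subset.

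Below, $\mu$ is the uniform distribution on $[0,1)^d$, and $\mu_{\ell,z}$ is the uniform distribution on the dyadic cube of side $2^{-\ell}$ containing $z$. The constants in $O(\cdot)$ depend only on $n$, $p$ and $m$, except in the last proof. We write
\[
V(y)\triangleq e_{c(X,\omega,y)}-m .
\]
If $Y,Y'$ are two further observations from $P$, then
\begin{equation}\label{eq:two}
E\|\hat m-m\|^2=E\langle V(Y),V(Y')\rangle .
\end{equation}

\bigskip
\noindent--\textit{Proof of Theorem \ref{th:tame}}--

\textit{Step 1: a sequence of regular points.}
For $z=(z_1,\ldots,z_{n+1})$, let $\eta_\ell(z)$ be the probability that the label $c((z_1,\ldots,z_n),\omega,z_{n+1})$ changes when each $z_j$ is replaced by an independent draw from $\mu_{\ell,z_j}$ and $\omega$ is kept. Apply the Lebesgue differentiation theorem for each $\omega$, and then Fubini's theorem and bounded convergence. This gives $\eta_\ell(z)\to0$ for almost every $z$.

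Hence we can fix a sequence of distinct points $z_1,z_2,\ldots$ such that $\eta_\ell\to0$ on every $(n+1)$-tuple of distinct terms. Almost every i.i.d.\ sequence from $\mu$ will do.

\textit{Step 2: a homogeneous subsequence.}
Fix $\varepsilon>0$. A sample of distinct terms is described by its index set $I$ and a permutation $\sigma$, which gives the order in which the terms are passed to the rule. Write $c_{I,\sigma}(s)$ for the random label of $z_s$. The set $I$ divides the other indices into gaps $0,\ldots,n$. We pass to a subsequence, and renumber it, so that the following hold.
\begin{enumerate}
\item[(a)] Two indices in the same gap have different labels with probability at most $\varepsilon$.
\item[(b)] There are laws $\pi_\sigma$ on $\{0,\ldots,p\}^{n+1}$ such that, whenever $s_j$ lies in gap $j$ for all $j$, the law of $(c_{I,\sigma}(s_j))_{j=0}^n$ is within $\varepsilon$ of $\pi_\sigma$ in total variation.
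\end{enumerate}
Property (b) follows from Ramsey's theorem for $(2n+1)$-element sets.

For (a), take an $(n+2)$-element set $s_0<\cdots<s_{n+1}$. For each $j\le n$ and each $\sigma$, record whether $s_j$ and $s_{j+1}$ have different labels with probability at most $\varepsilon$ when the other $n$ indices form the sample. Ramsey's theorem makes this record constant. To see that every entry is ``yes'', choose a sample with $J$ indices in gap $j$ and apply tameness.

\textit{Step 3: the mother distribution.}
Given $N$, choose $\ell$ so that $\eta_\ell\le\varepsilon$ on all tuples of distinct terms among the first $N$. Let
\[
P=\frac1N\sum_{s=1}^N\mu_{\ell,z_s}\in\mathcal P_0 .
\]
An observation from $P$ is generated by choosing an index uniformly and then a point in its cube. With probability tending to one as $N\to\infty$, the $n$ sample indices are distinct and leave no gap empty in $\{1,\ldots,N\}$.

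On this event, let $g_j$ be the size of gap $j$, and let $a_j$ be the value of $c_{I,\sigma}$ at its first index. Consider a further observation whose index lies in gap $j$. By (a) and the choice of $\ell$, its label differs from $a_j$ with probability at most $2\varepsilon$. So, given the indices,
\[
E\Bigl\|\hat m-\sum_{j=0}^n\frac{g_j}Ne_{a_j}\Bigr\|_1\le4\varepsilon+\frac nN .
\]
The vector $(g_j/N)$ is independent of $\sigma$ and converges in law to $(D_j)$. Given the indices, the law of $(a_j)$ is within $\varepsilon$ of $\pi_\sigma$.

For large $N$, therefore, the law of $\hat m$ is within $O(\varepsilon)$, in the Wasserstein distance, of the law of $\sum_jD_je_{a_j}$, where now $(a_j)$ is independent of $(D_j)$ with law $\sum_\sigma\pi_\sigma/n!$. This law is a mixture of the $\Dir(k)$. Let $\varepsilon\to0$ along a sequence for which the mixing weights converge.
\qe

\noindent--\textit{Proof of the lower bound in Theorem \ref{th:minimax}}--

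Fix an arbitrary rule and $\varepsilon>0$.

\textit{Step 1: points generated by a tree.}
A \textit{ranked tree} $\tau$ on a set of $s$ leaves is a chain $\tau_1,\ldots,\tau_s$ of partitions of that set. It starts with one class, ends with singletons, and splits one class into two at each step.

A new le{af} can be inserted in exactly $\binom{s+1}2$ ways. One chooses a stage $j\in\{1,\ldots,s\}$ and one of the $j$ classes of $\tau_j$, and lets the new leaf split off from that class during that stage. We call such a choice a \textit{position}. In particular, a uniformly chosen ranked tree restricts to a uniformly chosen ranked tree on any given subset of its leaves. Read backwards, this is the jump chain of Kingman's coalescent.

Represent points of $[0,1)^d$ by their binary digits, which lie in $\{0,1\}^d$. Given $\tau$ and positive integer levels $\ell=(\ell_1<\cdots<\ell_{s-1})$, put $\ell_0=0$ and $\ell_s=\infty$. Generate one point for each leaf as follows. For $\ell_{j-1}<t\le\ell_j$, each class of $\tau_j$ draws an independent uniform digit, which becomes the $t$th digit of all its members. Let $Q_{\tau,\ell}$ be the joint law of the points. Its marginal on a subset of the leaves is the law of the same kind for the restricted tree, with a subset of the levels.

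\textit{Step 2: homogeneous levels.}
For a tree $\tau$ with leaves $X_1,\ldots,X_n,Y,Y'$, consider $E\langle V(Y),V(Y')\rangle$ under $Q_{\tau,\ell}$. For a tree $\tau'$ with leaves $X_1,\ldots,X_n,Y$, consider the law of the label of $Y$ under $Q_{\tau',\ell}$. These are finitely many bounded functions of the levels.

By Ramsey's theorem there is an infinite set $\Lambda$ of levels on which they are within $\varepsilon$ of constants $\gamma_\tau$ and probability vectors $u_{\tau'}$, respectively. Let $\bar\gamma$ be the average of $\gamma_\tau$ over all $\tau$.

Take a uniform ranked tree on $N$ leaves and levels $\ell_1<\cdots<\ell_{N-1}$ in $\Lambda$. Generate the points $Z_1,\ldots,Z_N$, and let
\[
P=\frac1N\sum_{s=1}^N\mu_{\ell_{N-1},Z_s}\in\mathcal P_0 .
\]
With probability $1-O(1/N)$, $n+2$ observations from this random $P$ come from distinct leaves. On that event their joint law is a mixture of the laws $Q_{\tau,\ell}$, with $\tau$ uniform and all levels in $\Lambda$. Letting $N\to\infty$ in \eqref{eq:two} gives
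\begin{equation}\label{eq:bayes}
\sup_{P\in\mathcal P_0}E\|\hat m-m\|^2\ge\bar\gamma-\varepsilon .
\end{equation}

\textit{Step 3: the trees that extend a given sample tree.}
Fix a ranked tree $\tau^0$ on $X_1,\ldots,X_n$. Let $\mathcal S_j$ be its set of $j$ positions at stage $j$, and let $b=\binom{n+1}2$ be the total number of positions. For a position $a$, let $u_a$ be the vector $u_{\tau'}$ of the tree obtained by inserting $Y$ at $a$. Put $v_a=u_a-m$.

The $b\binom{n+2}2$ extensions of $\tau^0$ by $Y$ and $Y'$ are of three kinds.
\begin{enumerate}
\item[(A)] $Y$ and $Y'$ split off from the sample separately, at positions $a$ and $a'$. Each pair $(a,a')$ gives one tree if the stages differ. It gives two trees if the stages are equal, one for each order of the two splits.
\item[(B)] They split off together at $a\in\mathcal S_j$, and separate from each other during one of the stages $j,\ldots,n-1$. Each $a$ gives $n-j$ trees.
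\item[(C)] They split off together at $a$, and their separation is the last split of the tree. Each $a$ gives one tree.
\end{enumerate}

In case (B), $Y$ and $Y'$ are conditionally i.i.d., given $X$, $\omega$ and their shared digits. Jensen's inequality gives
\begin{equation}\label{eq:B}
\gamma_\tau\ge\|v_a\|^2-O(\varepsilon).
\end{equation}

In case (C), let the last level tend to infinity in $\Lambda$, with the others fixed. The law of $(X,\omega,Y)$ does not change, and given $(X,\omega)$ the point $Y$ is uniform on a dyadic cube. The point $Y'$ is uniform on a shrinking dyadic cube around $Y$. By the Lebesgue differentiation theorem, their labels agree with probability tending to one. Hence
\begin{equation}\label{eq:C}
\gamma_\tau\ge\sum_iu_{a,i}\|e_i-m\|^2-O(\varepsilon).
\end{equation}

For case (A), choose levels $\ell_j$ and $K$-element sets $\Lambda_j$ in $\Lambda$ such that
\[
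\Lambda_1<\ell_1<\Lambda_2<\cdots<\ell_{n-1}<\Lambda_n .
\]
Draw $X$ from $Q_{\tau^0,\ell}$. For $a\in\mathcal S_j$ and $\lambda\in\Lambda_j$, the sample points in the class of $a$ lie in one dyadic cube of side $2^{-\lambda}$. Let $W_{a,\lambda}$ be the average of $V$ over this cube, and put $W_a=K^{-1}\sum_{\lambda\in\Lambda_j}W_{a,\lambda}$. Then $E[W_a]=v_a+O(\varepsilon)$.

Let $\lambda\ne\lambda'$. In the tree of kind (A) with $Y$ inserted at $(a,\lambda)$ and $Y'$ at $(a',\lambda')$, the two points are conditionally independent and uniform on the corresponding cubes. So $E\langle W_{a,\lambda},W_{a',\lambda'}\rangle$ is within $\varepsilon$ of $\gamma_\tau$ for that tree.

It follows that, up to $O(\varepsilon+1/K)$, the expectation $E\langle W_a,W_{a'}\rangle$ equals the single $\gamma_\tau$ belonging to $(a,a')$ if the stages differ, and the mean of the two if they are equal. Summing over $(a,a')$, we obtain
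\[
\sum_{\tau\text{ of kind (A)}}\gamma_\tau
=E\Bigl\|\sum_aW_a\Bigr\|^2+\sum_{j=1}^nE\Bigl\|\sum_{a\in\mathcal S_j}W_a\Bigr\|^2+O(\varepsilon+1/K).
\]
Let $\bar v_j$ be the mean of $v_a$ over $\mathcal S_j$, and $\bar v$ its mean over all positions. Jensen's inequality and $K\to\infty$ give
\begin{equation}\label{eq:A}
\sum_{\tau\text{ of kind (A)}}\gamma_\tau\ge b^2\|\bar v\|^2+\sum_{j=1}^nj^2\|\bar v_j\|^2-O(\varepsilon).
\end{equation}

\textit{Step 4: summation.}
By \eqref{eq:B} and convexity, the trees of kind (B) contribute at least $\sum_jj(n-j)\|\bar v_j\|^2-O(\varepsilon)$. Together with \eqref{eq:A}, kinds (A) and (B) contribute, up to $O(\varepsilon)$, at least
\[
b^2\|\bar v\|^2+n\sum_{j=1}^nj\|\bar v_j\|^2\ \ge\ b(b+n)\|\bar v\|^2\ =\ b(\kappa^{-1}-1)\|\bar v\|^2 .
\]
The vector $q=m+\bar v$ is a probability vector. By \eqref{eq:C}, kind (C) contributes at least $b\sum_iq_i\|e_i-m\|^2-O(\varepsilon)$.

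There are $b/\kappa$ extensions in all, so the average of $\gamma_\tau$ over them is at least $\rho(q)-O(\varepsilon)$. This holds for every $\tau^0$, and hence $\bar\gamma\ge\min_q\rho(q)-O(\varepsilon)$. Insert this in \eqref{eq:bayes} and let $\varepsilon\to0$.
\qe

\noindent--\textit{Proof of the lower bound in Theorem \ref{th:trade}}--

Step 1 in the proof of Theorem \ref{th:tame} does not use tameness. Apply it simultaneously to the given rule and to the moving interval method, and pass to a subsequence that is monotone for $\prec$. The moving interval label of an index then depends only on its gap $j$. Call it $i(j)$.

Write $V_s=e_{c_{I,\sigma}(s)}-m$. By Ramsey's theorem we may assume the following for distinct $s,s'$ in gaps $j,j'$:
\begin{itemize}
\item $E[V_s]$ is within $\varepsilon$ of a vector $v_{\sigma j}$ whose coordinates sum to zero;
\item $E\langle V_s,V_{s'}\rangle$ is within $\varepsilon$ of a number $\gamma_{\sigma jj'}$.
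\end{itemize}
Average $V_s$ over $K$ indices in each gap, take squared norms, and let $K\to\infty$. As in case (A) above, this gives
\[
\sum_{j,j'}\gamma_{\sigma jj'}\ge-O(\varepsilon),\qquad\gamma_{\sigma jj}\ge\|v_{\sigma j}\|^2-O(\varepsilon).
\]

Now use the mother distribution in Step 3 of the proof of Theorem \ref{th:tame}, with $N$ large. We have $E[D_jD_{j'}]=(1+1_{\{j=j'\}})/\{(n+1)(n+2)\}$. Writing $\operatorname{avg}$ for the average over $\sigma$ and $j$, we get from \eqref{eq:two}
\[
E\|\hat m-m\|^2=\frac1{n!}\sum_{\sigma,j,j'}E[D_jD_{j'}]\gamma_{\sigma jj'}+O(\varepsilon)
\ge\frac{\operatorname{avg}\|v_{\sigma j}\|^2}{n+2}-O(\varepsilon).
\]
The agreement probability is $1/(p+1)+\operatorname{avg}(v_{\sigma j})_{i(j)}+O(\varepsilon)$. Hence
\[
\operatorname{avg}(v_{\sigma j})_{i(j)}\ge\frac{\theta p}{p+1}-O(\varepsilon).
\]
A vector whose coordinates sum to zero satisfies $\|v\|^2\ge(p+1)^2v_i^2/p$. So Jensen's inequality gives $\operatorname{avg}\|v_{\sigma j}\|^2\ge\theta^2p-O(\varepsilon)$. Let $\varepsilon\to0$.
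\qe

\noindent--\textit{Proof of Corollary \ref{co:f}}--

Here constants do not depend on $n$ or $P$. On the simplex, $D_f[m:u]$ is at least a positive constant times $\|u-m\|^2$. It is also bounded, since $f(0)<\infty$. So for each $\varepsilon>0$ there is a $C_\varepsilon$ with
\begin{equation}\label{eq:taylor}
\Bigl|D_f[m:u]-\tfrac12\|u-m\|^2\Bigr|\le\varepsilon\|u-m\|^2+C_\varepsilon\|u-m\|^4 .
\end{equation}

\textit{Tame rules.}
Under $\Dir(k)$, with $q=k/(n+1)$, we have $E\|\hat m-q\|^4=O(n^{-2})$ uniformly in $k$. If $q=m+O(1/n)$, then \eqref{eq:dir} and \eqref{eq:taylor} give the risk $p/(2n)+o(1/n)$. For a minimizing $k$, Jensen's inequality forces $\|q-m\|^2=O(1/n)$. The same two formulas then bound its risk below by $p/(2n)+o(1/n)$. Corollary \ref{co:tame}(ii) gives the first assertion.

\textit{All rules, upper bound.}
Use the block rule with weights $m$, for which $E\|\hat m-m\|^2=\kappa p$. Given the sample, the fourth moment of $\hat m_i-m_i$ is at most $3(\sum_BP(B)^2)^2$. The expectation of $(\sum_BP(B)^2)^2$ is the probability that, among four further observations, $Y_1,Y_2$ share a block and $Y_3,Y_4$ share a block.

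If this happens, both pairs are still unseparated at the first time when the $n+4$ observations occupy $n+1$ pieces. At that time at most $12$ ordered pairs are unseparated. By exchangeability, the probability is at most
\[
\frac{144}{(n+1)(n+2)(n+3)(n+4)} .
\]
Now \eqref{eq:taylor} gives the risk $p/n^2+o(n^{-2})$, uniformly in $P$.

\textit{All rules, lower bound.}
Choose $\delta$ so that $\|u-m\|^2/2\le(1+\varepsilon)D_f[m:u]$ whenever $\|u-m\|\le2\delta$. Given a rule $c$ for $n$ observations, take $n'=\lceil\sqrt n\,\rceil$ extra ones, and let $\check m$ be their relative frequencies in the cells of $c$. Define a new rule that keeps these cells if $\|\check m-m\|\le\delta$. Otherwise it uses the block rule with weights $m$, based on the extra observations.

Condition on the first $n$ observations and the seed of $c$. Put $\Delta=\|\hat m-m\|$, where $\hat m$ refers to $c$. By Hoeffding's inequality, $\|\check m-\hat m\|>\delta/2$ has probability $o(n^{-2})$, uniformly. The conditional $\chi^2$-risk of the new rule is therefore at most
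\[
\begin{cases}
\Delta^2/2+o(n^{-2})&\text{if }\Delta\le\delta/2,\\
\Delta^2/2+p/n&\text{if }\delta/2<\Delta\le2\delta,\\
p/n+o(n^{-2})&\text{if }\Delta>2\delta .
\end{cases}
\]
In the last two cases $D_f[m:\hat m]$ is bounded away from zero. So for large $n$, each bound is at most $(1+2\varepsilon)D_f[m:\hat m]+o(n^{-2})$. Theorem \ref{th:minimax} for $n+n'$ observations yields
\[
(1+2\varepsilon)\sup_PED(c,P)\ge p/n^2+o(n^{-2}),
\]
uniformly in $c$. Since $\varepsilon$ is arbitrary, the proof is complete.
\qe

\end{document}
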